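# Collaborative Filtering from Binary Implicit Feedback Needs Moments of Order K+1 in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommenders for implicit feedback are often trained on a binary user-item matrix. Dasgupta (2015) proposed to fit a $K$-class model to this matrix from its second and third moments, assuming that the class profiles have full rank. Here we determine what a rank assumption can give when a user's entries are independent given the class. If the profiles have rank $\rho\ge2$, moments up to order $2K+1-\rho$ determine the distribution among $K$-class models, and no smaller order always does. Full rank therefore calls for order exactly $K+1$, although order three suffices when repeated interactions are recorded.

For full-rank models in which $2K-1$ items each separate all classes, we also find the exact order that identifies the parameters under every coherence bound $\tau\in(1/2,1]$. For each such $\tau$ and infinitely many $K$, we construct identifiable, polynomially conditioned models with short histories on which every estimator needs $K^{\Omega(K)}$ users. In a related family with long histories, the Bayes recommender beats the most popular item by a constant. A recommender built from exact moments of order at most $r$ gains only $O(\sqrt{r/K})$ in the worst case.

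## 1 Introduction

Many services know which items a user has touched and have no ratings for them. Recommendations must then be computed from implicit feedback, usually stored as a binary matrix. Standard methods such as PLSI [2] and weighted matrix factorization [3] pass over the data many times and can stop at local optima. Dasgupta [1] proposed the Method of Moments [4] as a three-pass alternative. His algorithm factorizes the second and third moments of the binary matrix. It assumes that the $K$ class profiles are identifiable and of full rank. Its stated sample bound is polynomial in $K$ and in the inverse of the $K$th eigenvalue of the second moment.

Guarantees of this type hold when a user's draws are recorded with their repetitions [4]. In that setting, if every $\rho$ profiles are linearly independent, about $(2K-1)/(\rho-1)$ draws per user identify the model [5]. A binary matrix does not record repetitions, so the diagonal entries of the moment tensors are lost.

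Earlier work on binary data treats two extremes. When the span of the profiles is sufficiently incoherent, the missing entries can be avoided or filled in [6, 7, 8]. For filling in the diagonal of a matrix by trace minimization, the coherence threshold is $1/2$ [9]. With no rank assumption, moments of order about $2K$ determine the distribution [10], and $2K-1$ separating items identify the parameters [11]. Gordon et al. [12] show that $\zeta^{-O(K)}$ samples suffice at separation $\zeta$, and prove a nearly matching lower bound that carries no guarantee of rank or conditioning. The classical hard examples [11, 13] have collinear profiles, which a rank assumption excludes.

Here we show that excluding them helps little. For binary data the rank is subtracted from the required order, where for repeated draws it divides the order. We find the exact order for every rank and, for separated models, for every coherence bound above $1/2$. We then show that the $K^{O(K)}$ sample bound of [12] can be necessary even for polynomially conditioned models, and that low-order moments can miss almost all of the benefit of personalization.

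Several ingredients come from earlier work. The binomial weights in our first example extend those of [11, 13]. Rational item probabilities with distinct poles also underlie the non-identifiability of Rasch mixtures [14], and Derksen [15] gave extremal examples for Kruskal's uniqueness theorem. Our moving nodes are the classical families of quadrature rules [16]. The upper bound in Theorem 1 rests on a new lemma in the spirit of the Kneser and Vosper theorems for codes [17]. The upper bound in Theorem 2 applies a theorem of Lovitz and Petrov [18] to disjoint blocks of items, in the manner of [19, 20].

We describe the model in the next section, then give the constructions and the bounds, followed by a numerical example.

## 2 Latent Variable Model

### 2.1 Generative Model

There are $D$ items and $N$ independent users. As in the moment calculation of [1], each user has a single class $h\in\{1,\dots,K\}$, with $P[h=k]=w_k>0$. Given $h=k$, the entries of the history $x\in\{0,1\}^D$ are independent, and
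$$P[x_y=1\mid h=k]=O_{yk}.$$
The columns $\mu_1,\dots,\mu_K$ of $O$ are the class profiles.

This model arises when a user of class $k$ makes a Poisson number of draws, with mean $\lambda_k$, from a distribution $\bar\mu_k$, and repeated items are merged. Then $O_{yk}=1-\exp(-\lambda_k\bar\mu_{ky})$. The process in [1] can also be read as fixing the number of distinct items. Corollary 5 treats that reading.

### 2.2 Parameter Extraction

The Method of Moments factorizes
$$M_2=\sum_k w_k\,\mu_k\otimes\mu_k,\qquad M_3=\sum_k w_k\,\mu_k\otimes\mu_k\otimes\mu_k .$$
Since $x_y^2=x_y$, the moments of the data are only the numbers
$$M(S)=E\prod_{y\in S}x_y=\sum_k w_k\prod_{y\in S}O_{yk},$$
where $S$ is a set of distinct items. Two models *agree to order $r$* if these numbers coincide whenever $|S|\le r$. Agreement to all orders means that $x$ has the same distribution.

An item is *separating* if its $K$ probabilities are distinct. A model is *separated* if it has at least $2K-1$ separating items. It is *$\zeta$-separated* if $2K-1$ items have all their gaps at least $\zeta$. Separated models are identifiable from the distribution of $x$ [11].

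The *leverage* of item $y$ is
$$\ell_y=\max\{(Ov)_y^2:\|Ov\|=1\}.$$
It is the $y$th diagonal entry of the orthogonal projector onto the column space of $O$. The *coherence* is $\max_y\ell_y$.

### 2.3 User Personalization

A recommendation rule $R$ maps a history to an item, possibly at random. Its *precision* is $E[O_{R(x),h}]$, the probability that the user takes the item in a fresh period. The Bayes rule picks the item that maximizes $\sum_kO_{yk}P[h=k\mid x]$. This is the rule that [1] aims to compute.

## 3 Construction Detail

In both constructions a class is a point on a curve, and an item probability is a rational function on that curve. *Common* items have low degree and occur in many copies. *Niche* items have one simple pole each, and no two share a pole.

The niche items raise the rank. A product of distinct niche items, however, still has only simple poles. By partial fractions its mean gives no new information. A double pole would give new information, but it would require observing the same item twice.

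### 3.1 Models on a Line

A class is a number $u\in(0,2K+1)$. There are $2K$ common items with probability $u/(2K+1)$ and $2K$ with probability $1-u/(2K+1)$. There are $m$ niche items, with probabilities $\eta_j/(u+j)$ for $j=0,\dots,m-1$, where the $\eta_j>0$ are small enough. Every such model with $K$ distinct classes is separated.

Let $Q(u)=\prod_{j=0}^{m-1}(u+j)$. The product of the probabilities of at most $r$ distinct items has the form
$$P(u)/Q(u),\qquad \deg P\le r+m. \tag{1}$$

### 3.2 Models on a Circle

To obtain good conditioning, we repeat a small configuration $L$ times around a circle. The configuration has $a$ nodes $\phi_k(s)\in(2,3)$, with weights $p_k(s)$, and $b=2a-2$ poles $\beta_j\in(0,1)$. As $s$ ranges over an interval $[0,s_0]$, the nodes move while the numbers
$$\gamma_j=\sum_{k=1}^a p_k(s)\cot\frac{\phi_k(s)-\beta_j}{2}$$
stay fixed. Appendix C constructs this configuration, together with scales $\eta_j\in(0,1/18]$.

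Let $L\ge16$ be a power of two, let $K=aL$, and let $q<L$ be a positive odd integer. The classes are the angles
$$\theta_{k,l}=\frac{\phi_k(s)+2\pi l}{L},\qquad 0\le l<L,$$
with weights $p_k(s)/L$. There are $bL$ niche items $y=(j,l)$. Item $y$ has pole $\alpha_y=(\beta_j+2\pi l)/L$ and probability $(1+g_y(\theta))/2$, where
$$g_y(\theta)=\frac{\eta_j}{L}\Big(\cot\frac{\theta-\alpha_y}{2}-\gamma_j\Big).$$
There are $T$ common items with probability $(2+\cos q\theta)/8$ and $T$ with probability $(2-\cos q\theta)/8$. We call this model $\mathcal M_s$.

### 3.3 Order and Sample Bounds

**Theorem 1.** *Let $2\le\rho\le K$.*

*(a) Suppose a $K$-class model has $\operatorname{rank}O\ge\rho$. Every model with at most $K$ classes that agrees with it to order $2K+1-\rho$ has the same distribution.*

*(b) There are two separated $K$-class models of rank $\rho$ that agree to order $2K-\rho$ and have different distributions. In each of them, any $\rho$ profiles are linearly independent.*

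Part (a) needs no separation. The next theorem concerns parameters, and does assume it.

**Theorem 2.** *Let $K\ge3$ and $1/2<\tau\le1$, and put*
$$r^*=2K-2-\left\lfloor\frac{K-2}{\tau}\right\rfloor .$$

*(a) Suppose a $K$-class model is separated, has full rank, and has coherence less than $\tau$. Every model with at most $K$ classes that agrees with it to order $r^*$ has the same parameters, up to relabelling.*

*(b) There are two models satisfying these assumptions that agree to order $r^*-1$ and are not relabellings of each other.*

For the next two theorems, fix $\tau\in(1/2,1]$. The integer $a$ and the positive constants $c,C$ depend only on $\tau$. We take $K=aL$, with $L\ge16$ a power of two. A model is *well conditioned* if it has coherence less than $\tau$, is $c/K^3$-separated, and satisfies
$$\min_k w_k\ge c/K,\qquad \sigma_K(M_2)\ge c/K^3,$$
where $\sigma_K$ is the $K$th largest eigenvalue. Such a model is identifiable and has full rank.

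**Theorem 3.** *Let $1\le n\le cK$. There are two well-conditioned models on $D\le CK$ items, with mean history length $n$ and all item probabilities at most $Cn/K$, such that:*

*(i) every profile of the first differs from every profile of the second by more than $2cn/K$ in some entry;*

*(ii) the distributions of $x$ are within total variation distance $(Cn/K)^{K/a}$.*

*Hence an algorithm that, in both models, finds even one profile to entrywise error $cn/K$ with probability $2/3$ needs*
$$N\ge\frac13\Big(\frac{K}{Cn}\Big)^{K/a}.$$

So for binary data in this model, no algorithm has a polynomial sample bound of the form stated in [1]. For $n\le\sqrt K$ the lower bound is $K^{\Omega(K)}$, which matches the upper bound of [12] up to the constant in the exponent.

**Theorem 4.** *Let $1\le r<K/a$. There is a family of well-conditioned models on the same $\Theta(K^4)$ items, with mean history length $\Theta(K^4)$, that all agree to order $r$ and satisfy:*

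*(i) in every member, the most popular item has precision $1/2$, and the Bayes rule has precision at least $1/2+c$;*

*(ii) every fixed rule has precision at most $1/2+C\sqrt{r/K}$ in some member.*

A procedure that receives only the exact moments up to order $r$ produces the same rule for the whole family. Part (ii) therefore applies to it, even though its rule sees the user's entire history.

Finally, consider the fixed-length reading of [1]. A class is drawn from $\bar w$, then $n$ items are drawn from $\bar\mu_h$, and the whole experiment is conditioned on the items being distinct.

**Corollary 5.** *For $K\ge2$ and $1\le n\le K$, there are two full-rank parameter sets for this process that share no profile and give the same distribution of histories.*

All proofs are in the appendix.

## 4 Numerical Example

The smallest full-rank case in which third moments fail is $K=3$. Take six items with probability $u/7$, six with probability $1-u/7$, and one with probability $1/(2u)$. The first model has classes $u=1,3,5$, with weights $(1,30,25)/56$. The second has classes $u=2,4,6$, with weights $(10,40,6)/56$. Both are separated and have full rank.

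**Table 1.** Values of $56\,E[u^j]$.

| $j$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|---|
| First model | 16/3 | 16 | 56 | 216 | 896 | 3936 | 18056 |
| Second model | 31/6 | 16 | 56 | 216 | 896 | 3936 | 18176 |

Moments of order at most three involve only $-1\le j\le3$, so they coincide. The column $j=-2$ corresponds to a diagonal entry of $M_2$, which binary data do not reveal.

The experiments in [1] use $K=100$. Table 2 gives the exact worst-case order for separated full-rank models of that size.

**Table 2.** Order needed for $K=100$.

| Coherence less than | 0.502 | 0.51 | 0.6 | 0.75 | 0.9 | 1 | no bound |
|---|---|---|---|---|---|---|---|
| Order | 3 | 6 | 35 | 68 | 90 | 100 | 101 |

## 5 Conclusion

For binary feedback, full rank lowers the worst-case moment order from $2K-1$ to $K+1$ and no further. For separated models, a coherence bound $\tau>1/2$ lowers it to about $(2-1/\tau)K$. Polynomial conditioning does not remove the linear growth of the order or the $K^{\Omega(K)}$ sample cost.

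These are worst-case statements, and they do not contradict the empirical results of [1]. They show that a third-order guarantee needs something beyond rank and conditioning, such as small coherence or a log that keeps repeated interactions.

# Appendix

## A Product Spaces

Let $f_y$, $y\in Y$, be real functions on a finite set $\Omega$. For $A\subseteq Y$, put $f_A=\prod_{y\in A}f_y$ and
$$W_A=\operatorname{span}\{f_B:B\subseteq A\},\qquad V_A=\operatorname{span}\{1,\ f_y:y\in A\},\qquad \operatorname{rk}A=\dim V_A-1.$$
Call $A$ *independent* if $\operatorname{rk}A=|A|$. Call it *critical* if some linear functional $\Lambda$ has $\Lambda(f_A)\ne0$ and $\Lambda(f_B)=0$ for all $B\subsetneq A$.

Every subset $B$ of a critical set $A$ is critical, as the functional $g\mapsto\Lambda(f_{A\setminus B}\,g)$ shows. So the spaces $W_B$ grow strictly along chains in $A$, and
$$\dim W_A\ge\dim W_B+|A\setminus B|,\qquad |\Omega|\ge\dim W_A\ge|A|+1. \tag{2}$$

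An *algebra* is a subspace of $\mathbb R^\Omega$ that contains $1$ and is closed under products. It consists of all functions that are constant on the blocks of some partition of $\Omega$.

**Lemma 1.** *If $I$ is critical and independent, with $d=|I|\ge1$, then $\dim W_I\ge2d-1$. If equality holds, $W_I$ is an algebra.*

*Proof.* For $d=1,2$ the dimension is $2d$. We use induction. Let $d\ge3$, assume $\dim W_I\le2d-1$, and let $\Lambda$ witness that $I$ is critical.

We first show that $\dim W_{I\setminus y}\ge2d-2$ for every $y\in I$. Otherwise, by induction, $H=W_{I\setminus y}$ is an algebra of dimension $2d-3$. Let $p$ be the number of its blocks on which $f_y$ is not constant. Then $W_I=H+f_yH$ has dimension $2d-3+p$.

Since $\Lambda$ vanishes on $H$, the functional $g\mapsto\Lambda(f_yg)$ on $H$ depends only on the values of $g$ on those $p$ blocks. Thus $I\setminus y$ is critical as a family of functions on $p$ points, and (2) gives $p\ge d$. So $\dim W_I\ge3d-3\ge2d$, a contradiction.

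Each $W_{I\setminus y}$ lies in $W=W_I\cap\ker\Lambda$, which has dimension at most $2d-2$. Therefore all these spaces equal $W$, and $\dim W_I=2d-1$. In particular $f_yW\subseteq W_I$ for all $y\in I$. Define nonzero functionals on $W$ by $\Lambda_y(g)=\Lambda(f_yg)$.

Suppose the $\Lambda_y$ are not all proportional. Given $y$, choose $z\in I$ and $g\in W$ with $\Lambda_y(g)=0$ and $\Lambda_z(g)\ne0$. Then $W_I=W\oplus\mathbb R f_zg$, and
$$f_y(f_zg)=f_z(f_yg)\in f_zW\subseteq W_I .$$
So $W_I$ is invariant under every $f_y$, and it is an algebra.

It remains to exclude the case $\Lambda_y=c_y\Lambda_z$ for a fixed $z$ and all $y$. In that case multiplication by $f_y-c_yf_z$ preserves $W$, and hence also $W_I=W+f_zW$. By independence, these functions generate an algebra with at least $d$ blocks $\Delta$. We have
$$W_I=\bigoplus_\Delta 1_\Delta W_I,\qquad W=\bigoplus_\Delta 1_\Delta W,$$
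and every summand is nonzero. The two sums differ in exactly one block $\Delta_0$, so $\Lambda(g)=\Lambda(1_{\Delta_0}g)$ on $W_I$. Thus $I$ is critical on $\Delta_0$, and $\dim1_{\Delta_0}W_I\ge d+1$ by (2). Adding the other blocks gives $\dim W_I\ge2d$, a contradiction. ∎

**Lemma 2.** *If $A$ is critical and not independent, then $\dim W_A\ge|A|+\operatorname{rk}A$.*

*Proof.* Let $I\subsetneq A$ be a maximal independent subset. It is nonempty, because a critical singleton is nonconstant. Take $y\in A\setminus I$, so that $f_y\in W_I$. If $W_I$ were an algebra, then $W_{I\cup y}=W_I$, contrary to (2). So $\dim W_I\ge2|I|$ by Lemma 1, and (2) finishes the proof. ∎

**Proof of Theorem 1(a).** Let $(w',O')$ be the second model. Let $\Omega$ be the support of the signed measure
$$\nu=\sum_k w_k\delta_{\mu_k}-\sum_k w'_k\delta_{\mu'_k}.$$
Let $Y$ be the set of items and $f_y$ the $y$th coordinate on $\Omega$. If $k_0$ of the columns of $O$ lie in $\Omega$, then
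$$|\Omega|\le K+k_0,\qquad \operatorname{rk}Y+1\ge\rho-(K-k_0). \tag{3}$$

Suppose the distributions differ, and take a smallest set $S$ with $\nu(f_S)\ne0$. It is critical, and $|S|\ge2K+2-\rho\ge K+2$.

No $A\subset S$ with $|A|=|S|-2$ is independent. Otherwise Lemma 1 and (2) would give $\dim W_S\ge2|A|+1>2K\ge|\Omega|$.

So $S$ contains a minimal dependent set $\Gamma$, which has at least two elements. Remove two elements from $S$ so that the remaining set $A$ contains some but not all of $\Gamma$. In the affine relation on $\Gamma$, the terms from $A$ form a nonconstant element of $V_A\cap V_{Y\setminus A}$. Hence
$$\operatorname{rk}A+\operatorname{rk}(Y\setminus A)\ge\operatorname{rk}Y+1 .$$

The bilinear form $(g,g')\mapsto\nu(gg')$ is nondegenerate on $\mathbb R^\Omega$. The spaces $W_A$ and $V_{Y\setminus A}$ are orthogonal for it, because products of their generators involve at most $|S|-1$ items, all distinct. By Lemma 2 and (3),
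$$|\Omega|\ge|A|+\operatorname{rk}A+\operatorname{rk}(Y\setminus A)+1\ge(2K-\rho)+\operatorname{rk}Y+2\ge K+k_0+1 .$$
This contradicts (3). ∎

**Proof of Theorem 1(b).** Use Section 3.1 with $m=\rho-2$ and $\eta_j=1/2$. The classes of the two models are the odd and the even numbers in $\{1,\dots,2K\}$. Their weights are proportional to $\binom{2K-1}{u-1}Q(u)$. The finite difference
$$\sum_{u=1}^{2K}(-1)^u\binom{2K-1}{u-1}P(u)$$
is zero if $\deg P\le2K-2$ and nonzero if $\deg P=2K-1$.

Taking $P=Q$ shows that the two normalizing constants are equal. By (1), the models agree to order $r=2K-2-m=2K-\rho$. Taking $P=u^{r+1}Q$ shows that they differ on a set of $r+1$ common items.

The item probabilities span $\{P/Q:\deg P\le\rho-1\}$. This space has dimension $\rho$ and interpolates arbitrary values at any $\rho$ classes, which gives the claims about rank. ∎

**Proof of Corollary 5.** Take the two models above with $\rho=K$. Put $\bar\mu_k=\mu_k/\|\mu_k\|_1$ and $\bar w_k\propto w_k\|\mu_k\|_1^n$. The probability of an $n$-set $S$ is proportional to $\sum_k\bar w_k\prod_{y\in S}\bar\mu_{ky}$, and hence to $M(S)$. So it is the same in both models. Normalization preserves the rank. It also preserves the ratio of the two kinds of common item, which determines $u$, so no profile is shared. ∎

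## B Coherence Bound

We use three published results.

**Lovitz–Petrov [18, Theorem 2].** Let $K\ge2$ and $r\ge3$, and let $t_k=v_{k,1}\otimes\dots\otimes v_{k,r}$ be nonzero for $k\le K$. For $B\subseteq\{1,\dots,K\}$, put $d_j^B=\dim\operatorname{span}\{v_{k,j}:k\in B\}$. Suppose $2|B|\le1+\sum_j(d_j^B-1)$ whenever $|B|\ge2$. Then every expression of $\sum_k t_k$ as a sum of at most $K$ nonzero product tensors consists of the $t_k$, in some order.

**Matroid union [21].** In a matroid on $Y$, the largest size of a union of two independent sets is $\min_{F\subseteq Y}(|Y\setminus F|+2\operatorname{rk}F)$.

**Forster [22].** Suppose any $d$ rows of a real $m\times d$ matrix are independent, where $m\ge d$. Then the rows can be multiplied by positive scalars so that every leverage equals $d/m$.

**Proof of Theorem 2(a).** Let $m=\lfloor(K-2)/\tau\rfloor+1$. Then $K-1\le m\le2K-4$ and $r^*=2K-1-m\ge3$. View the rows $f_y$ of $O$ as functions on the classes, with $\operatorname{rk}$ as in Appendix A.

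We claim that $|Y\setminus F|+2j\ge m+2$ for every set $F$ of items, where $j=\operatorname{rk}F$. If $j=0$, then $Y\setminus F$ contains $2K-1$ separating items. If $j=K-1$, the claim follows from $m\le2K-4$.

Otherwise, consider the vectors in the column space of $O$ that vanish on $F$. They form a subspace of dimension at least $K-1-j\ge1$. The diagonal of its projector is zero on $F$ and at most $\ell_y<\tau$ elsewhere. Taking the trace gives $|Y\setminus F|>(K-1-j)/\tau$. Since $j\ge1$ and $1/\tau<2$,
$$|Y\setminus F|+2j>\frac{K-2}{\tau}+2,$$
which proves the claim.

By matroid union, there are disjoint independent sets $I_1,I_2$ with $|I_1|+|I_2|=m+2$. Outside them, choose a set $J$ of $2K-1-(m+2)=r^*-2$ separating items. The entries of the tensor
$$\sum_k w_k\,(1,\mu_k|_{I_1})\otimes(1,\mu_k|_{I_2})\otimes\bigotimes_{y\in J}(1,O_{yk})$$
are moments of order at most $r^*$.

Let $B$ be a set of at least two classes. The first two factors have $d_i^B\ge|I_i|+1-(K-|B|)$, and each other factor has dimension $2$. So
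$$1+\sum_j(d_j^B-1)\ge1+(2K-1)-2(K-|B|)=2|B|.$$
By Lovitz–Petrov, the second model has the same weights and the same rows on $I_1\cup I_2\cup J$, after relabelling.

Now let $U$ be the span of the products $gf_B$, with $g\in V_{I_1}$ and $B\subseteq J$. A subspace that contains $1$ and is invariant under a separating row is all of $\mathbb R^K$. So each item of $J$ raises the dimension until it reaches $K$. Since $|I_1|+1+|J|=2K-|I_2|>K$, we get $U=\mathbb R^K$.

For any remaining item $y$, the moments up to order $r^*$ give $\sum_kw_kf_y(k)g(k)$ for all $g\in U$. They therefore determine $f_y$. ∎

For the converse we move the classes while keeping the moments fixed.

**Lemma 3.** *Let $\mathcal F$ be a $(2a-1)$-dimensional space of smooth functions on an open interval, containing the constants. Suppose each nonzero member has at most $2a-2$ zeros, counted with multiplicity. Through any distinct nodes $\phi_1,\dots,\phi_a$ and positive weights $p_1,\dots,p_a$, there is a smooth curve $(p(s),\phi(s))$ along which $\sum_kp_kf(\phi_k)$ is constant for every $f\in\mathcal F$. It has $\phi_k'(0)=\kappa_k/p_k$, where the $\kappa_k$ are nonzero and do not depend on the weights.*

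*Proof.* Consider the $2a$ functionals $f(\phi_k)$ and $f'(\phi_k)$. By the bound on zeros, omitting any one derivative leaves a basis of $\mathcal F^*$. So, up to scale, there is exactly one relation
$$\sum_k\big(\xi_kf(\phi_k)+\kappa_kf'(\phi_k)\big)=0\qquad(f\in\mathcal F),$$
and every $\kappa_k$ is nonzero. The map from $(p,\phi)$ to $\mathcal F^*$ is a submersion. Its level set is therefore a curve, with tangent $p_k'=\xi_k$ and $\phi_k'=\kappa_k/p_k$. ∎

**Proof of Theorem 2(b).** Use Section 3.1 with the same $m$ as in part (a), classes $u_k=2k-1$, and equal weights. Let
$$\mathcal N=\Big\{v\in\mathbb R^K:\sum_kv_k=\sum_kv_ku_k=0\Big\}.$$
The functions $1$ and $u$, together with any $K-2$ niche probabilities, interpolate arbitrary values at $K$ points. So any $K-2$ niche rows are independent as functionals on $\mathcal N$. By Forster's theorem, we can choose the $\eta_j$ so that the niche rows, restricted to $\mathcal N$, all have leverage $(K-2)/m<\tau$.

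Now multiply every $\eta_j$ by $\epsilon$. The column space of $O$ is spanned by the vectors $Ov/\epsilon$, $v\in\mathcal N$, and by the images of two vectors complementary to $\mathcal N$. The former do not depend on $\epsilon$ and are supported on the niche items. As $\epsilon\to0$, the latter tend to two independent vectors supported on the common items. So the leverages tend to $(K-2)/m$ on niche items and to $1/(2K)$ on common items. Fix $\epsilon$ so small that all probabilities lie in $(0,1)$ and the coherence is less than $\tau$.

Apply Lemma 3 with $a=K$ and $\mathcal F=\{P/Q:\deg P\le2K-2\}$. A small $s\ne0$ gives a model with different profiles that is still separated, of full rank, and of coherence less than $\tau$. By (1), the two models agree to order $2K-2-m=r^*-1$. ∎

## C Conditioning

We now fix the configuration of Section 3.2. The constants $c,C$ may change from line to line and depend only on $\tau$.

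Choose $a$ with $a/(2a-2)<\tau$. Choose distinct poles $\beta_j\in(0,1)$ and distinct nodes $\phi_k\in(2,3)$. A combination of $1$ and the functions $\cot((\phi-\beta_j)/2)$ is a rational function of $e^{i\phi}$ whose numerator has degree at most $b=2a-2$. So Lemma 3 applies on $(2,3)$ and keeps the $\gamma_j$ fixed. Choose initial weights, summing to one, for which the numbers $|\kappa_k|/p_k$ are distinct.

Define the $b\times a$ matrix
$$Z_{jk}=\frac{\eta_j}{\sin((\phi_k-\beta_j)/2)} .$$
Since $\sin(u-v)=\cos u\cos v\,(\tan u-\tan v)$, this is a Cauchy matrix with scaled rows and columns. Any $a$ rows are therefore independent. By Forster's theorem, choose $\eta_j\in(0,1/18]$ so that all its leverages equal $a/b$ at $s=0$.

By continuity, there are $s_0>0$ and $\tau_1<\tau$ such that, on $[0,s_0]$:

- the nodes stay in disjoint closed subintervals of $(2,3)$, and $p_k\ge c$;
- $Z$ has leverages at most $\tau_1$ and least singular value at least $c$;
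- the derivatives of $\phi_k$, and of $\phi_k\pm\phi_{k'}$ for $k\ne k'$, have absolute value in $[c,C]$.

Write $|u|_\circ$ for the distance from $u$ to $2\pi\mathbb Z$. Since $\phi_k-\beta_j\in(1,3)$, every class has $|\theta-\alpha_y|_\circ\ge1/L$, and $0<\gamma_j<2$. Using $|\cot(u/2)|\le2/|u|_\circ$, we get for every class
$$|g_y(\theta)|\le\frac{1}{2L|\theta-\alpha_y|_\circ}\le\frac12,\qquad \sum_yg_y(\theta)^2\le C. \tag{4}$$
The second bound holds because, for each $j$, the poles are spaced $2\pi/L$ apart. In particular all item probabilities lie in $[1/8,3/4]$. Using $\cot u\ge1/(2u)$ on $(0,1]$, we also get
$$g_{(1,l)}(\theta_{k,l})\ge\eta_1\Big(\frac13-\frac2L\Big)\ge\frac{\eta_1}{6}. \tag{5}$$

**Lemma 4.** *In $\mathcal M_s$, every $g_y$ has mean zero. If $S$ contains any number of niche items and at most $r$ common items, where $qr<L$, then $M(S)$ does not depend on $s$.*

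*Proof.* The identity $\frac1L\sum_l\cot(u+\pi l/L)=\cot Lu$ shows that $\cot((\theta-\alpha_y)/2)$ has mean $\gamma_j$ when $y=(j,l)$. This proves the first claim.

The product of the probabilities of the items in $S$ is a rational function of $z=e^{i\theta}$ that does not depend on $s$. It has at most simple poles at the points $e^{i\alpha_y}$, and poles of order at most $qr$ at $0$ and $\infty$. Subtracting multiples of
$$\cot\frac{\theta-\alpha_y}{2}=i\,\frac{z+e^{i\alpha_y}}{z-e^{i\alpha_y}}$$
leaves a Laurent polynomial of degree at most $qr$. The cotangents have fixed means, and $z^d$ has mean zero for $0<|d|<L$. ∎

**Lemma 5.** *There is an integer $C_0\ge1$ such that, for $T\ge C_0K$, the model $\mathcal M_s$ has coherence less than $\tau$ and $\sigma_K(M_2)\ge c/K$.*

*Proof.* Let $G$ be the complex $bL\times K$ matrix with entries $\frac{\eta_j}{L}\big(\cot\frac{\theta-\alpha_y}{2}-i\big)$. Put $z=e^{i(\phi_k-\beta_j)/L}$ and $\omega=e^{2\pi i/L}$. Summing a geometric series gives
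$$G_{(j,l'),(k,l)}=\frac{2i\eta_j}{L(z\omega^{l-l'}-1)}=\frac1L\sum_{d=0}^{L-1}\omega^{(l-l')d}\,e^{i(d/L-1/2)(\phi_k-\beta_j)}Z_{jk}.$$

Thus the unitary Fourier transforms in $l$ and $l'$ make $G$ block diagonal. Each block is $Z$ multiplied on both sides by diagonal unitary matrices. So $G$ has the same least singular value as $Z$. The entries of the Fourier matrix have equal modulus, so the leverage of row $(j,l')$ of $G$ equals that of row $j$ of $Z$.

Let $v\in\mathbb R^K$, and let $\bar v$ be the sum of its entries. The common items alone give $\|Ov\|^2\ge T\bar v^2/8$. On a niche item,
$$2(Ov)_y=(Gv)_y+\bar v\,e_y,\qquad e_y=1+\eta_j(i-\gamma_j)/L,\qquad |e_y|\le2 .$$
There are at most $2K$ niche items. With $\delta=8\sqrt{K/T}$, we therefore have $\|\bar ve\|\le\delta\|Ov\|$, and
$$c\|v\|\le\|Gv\|\le(2+\delta)\|Ov\|,\qquad |(Ov)_y|\le(\sqrt{\tau_1}+\delta)\|Ov\| .$$

For large $C_0$, the second inequality bounds the niche leverages below $\tau$. A common item has leverage at most $1/T$, since it has $T$ copies. The first inequality, together with the lower bound $c/K$ on the class weights, gives $\sigma_K(M_2)\ge c/K$. ∎

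**Lemma 6.** *For each odd $q$, the model $\mathcal M_s$ with $T\ge K$ is $c/K^2$-separated by its common items, for all $s$ in a subset of $[0,s_0]$ of measure at least $s_0/2$. For $q=1$ this holds for every $s$.*

*Proof.* Let $\psi$ range over the sums $\phi_k+\phi_{k'}$, including $k=k'$, and over the differences $\phi_k-\phi_{k'}$ with $k\ne k'$. Call $s$ *good* if $|q\psi(s)|_\circ\ge\delta$ for all of them, where $\delta<1$ is a small constant.

Each $q\psi$ meets at most $Cq$ of the intervals $2\pi d+(-\delta,\delta)$, $d\in\mathbb Z$, and spends time at most $C\delta/q$ in each. So at least half of $[0,s_0]$ is good when $\delta$ is small. For $q=1$, the sums lie in $(4,6)$ and the differences have absolute value in $[c,1]$, so every $s$ is good.

Let $s$ be good and let $\theta\ne\theta'$ be classes. Then $|q(\theta\pm\theta')|_\circ\ge\delta/L$. For the difference of two classes with the same $k$, this uses that $q$ is coprime to $L$. Hence
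$$|\cos q\theta-\cos q\theta'|=2\Big|\sin\frac{q(\theta+\theta')}2\sin\frac{q(\theta-\theta')}2\Big|\ge\frac{c}{K^2}.\qquad∎$$

## D Bounds on Users and Precision

**Proof of Theorem 3.** Take $q=1$ and $T=C_0K$. By Lemma 4, the mean history length in $\mathcal M_s$ is $(bL+T)/2$. Multiply all probabilities in $\mathcal M_0$ and $\mathcal M_{s_0}$ by $\epsilon=2n/(bL+T)$, so that the mean length becomes $n$. We have $c/K\le\epsilon\le1$, so both models are well conditioned by Lemmas 5 and 6.

*(i)* Let $\delta_0=\min_{k,k'}|\phi_k(0)-\phi_{k'}(s_0)|$, which lies in $(0,1)$. Fix a class $\theta_{k,l}$ of the first model and the item $y=(1,l)$. Describe any class $\theta$ by the coordinate $u=L(\theta-\alpha_y)$, taken in $(0,2\pi L)$.

The fixed class has $u\in(1,3)$, and every class of the second model has coordinate at least $\delta_0$ away from it. The function $L^{-1}\cot(u/2L)$ decreases on $(0,2\pi L)$, with derivative at most $-1/8$ on $(0,4]$. So the probabilities of item $y$ differ by at least $\epsilon\eta_1\delta_0/16$.

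*(ii)* Write $x=(x',x'')$ for the niche and common parts. Let $O_y(\theta)\le3/8$ be the unscaled probability of a common item. By inclusion and exclusion over sets $A$ of common items,
$$P[x\mid\theta]=P[x'\mid\theta]\sum_{A\supseteq\operatorname{supp}x''}(-1)^{|A|-|x''|}\prod_{y\in A}\epsilon\,O_y(\theta).$$
The factor $P[x'\mid\theta]$ is a linear combination of products of distinct niche probabilities. By Lemma 4, the terms with $|A|<L$ have the same mean in both models.

Each $A$ occurs for $2^{|A|}$ values of $x''$, and $\sum_{x'}P[x'\mid\theta]=1$. Since $2T\epsilon\le4n$, the total variation distance is at most
$$\sum_{d\ge L}\binom{2T}{d}\epsilon^d\le\sum_{d\ge L}\Big(\frac{4en}{L}\Big)^d\le\Big(\frac{8en}{L}\Big)^L,$$
provided $n\le L/(8e)$.

By (i), the correct outputs for the two models are disjoint. Success with probability $2/3$ in both requires total variation distance at least $1/3$ between the two samples. That distance is at most $N$ times the distance for one user. ∎

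**Proof of Theorem 4.** Let $q$ be the largest odd integer with $qr<L$, so that $q\ge L/(3r)$. Take $T=C_1K^4$ for a large integer constant $C_1$. The family consists of the models $\mathcal M_s$ with $s$ good. By Lemmas 4–6, they are well conditioned and agree to order $r$.

*(i)* Every niche item has mean $1/2$, and every common item has mean at most $3/8$. By Lemma 6 and Chebyshev's inequality, the $T$ copies of one common item identify the class with error probability at most $CK^4/T\le\eta_1/12$. When the estimated class is $\theta_{k,l}$, recommend item $(1,l)$. By (4) and (5), this rule has precision at least $1/2+\eta_1/24$. The Bayes rule does at least as well.

*(ii)* Draw $s$ uniformly from the good set, then draw a user from $\mathcal M_s$. Let $\mathbb P$ be the law of $(\theta,x)$. Each class has weight at most $1/L$ and moves monotonically in $s$, with speed at least $c/L$. Different classes sweep disjoint arcs. So $\theta$ has density at most $C$.

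Define a second law $\mathbb Q$ as follows. The angle $\theta$ is uniform on the circle, the common entries are drawn given $\theta$ as before, and the niche entries are independent fair bits. By (4),
$$E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le C\sup_\theta\prod_y\big(1+g_y(\theta)^2\big)\le C,$$
where the supremum is over class angles.

Let $\bar g(u)=\min\{1,\,1/(L|u|_\circ)\}$. For a rule $R$, put $H=\bar g(\theta-\alpha_{R(x)})$ if $R(x)$ is a niche item, and $H=0$ otherwise. By (4), the precision of $R$, averaged over the family, is at most $1/2+E_{\mathbb P}H$.

The law $\mathbb Q$ is invariant under $(\theta,x)\mapsto(\theta+2\pi/q,\,x)$. Since $q<L$,
$$E_{\mathbb Q}H^2\le\frac1q\max_u\sum_{d=0}^{q-1}\bar g\Big(u+\frac{2\pi d}{q}\Big)^2\le\frac1q\Big(2+2\sum_{d\ge1}\frac{q^2}{(2\pi dL)^2}\Big)\le\frac3q .$$
By the Cauchy–Schwarz inequality, $E_{\mathbb P}H\le C/\sqrt q\le C\sqrt{r/K}$. Some member of the family has precision no greater than the average. ∎
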